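# How Many Packets Must Be Late over a Cascade of Packet-Erasure Links?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli stream of packets crosses $r$ independent memoryless packet-erasure links, and each packet is allowed $N$ time steps. We ask what fraction of the packets must be late when the nodes may drop and reorder them. For offline schemes, which see the erasures in advance, we prove that the answer is exactly $\Pr(T>N)/\Pr(D+T>N)$, where $T$ is the delay of a lone packet and $D$ is an independent interarrival time. This holds for every number of links, with unequal erasure probabilities, and without a stability condition. In the limit of long packets with negligible headers, coding does no better. We then treat long cascades with non-degenerate parameters. At the information velocity, in-order transmission leaves half of the packets late, whereas the optimum is of order $r^{-1/2}$, with an explicit constant. At and above the information velocity, a causal admission rule at the transmitter attains the offline optimum up to a factor $1+o(1)$. Below it, in-order transmission is within an explicit constant factor of the optimum.

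## I. Introduction

In control and other real-time applications, a packet that misses its deadline is as good as lost. On a path of many relays such a packet also does harm, since it takes transmission opportunities from the packets behind it.

Domanovitz, Philosof and Khina [1] studied a cascade of $r$ erasure links in which every packet is retransmitted, in order, until it is acknowledged. For erasure probability $p$ and arrival rate $\lambda<1-p$, they found the *information velocity* (IV)
$$\vec V=1-\frac{p}{1-\lambda}.$$
The probability of missing a deadline $N$ tends to $0$ if $r/N$ tends to a limit below $\vec V$, and to $1$ if the limit is above $\vec V$. Their simulated curves pass near $1/2$ at the IV. They also observed that dropping every other packet helps an overloaded cascade, and left better policies for future work [1, Sec. VII-C].

For one link in continuous time, the best possible loss is known. A greedy matching is optimal [2], and its loss for Poisson processes is computed in [3, Th. 1]. Formulas of this type go back to Barrer's work on impatient customers [4]. A multi-hop greedy matching with a separate deadline at each hop appears in [5].

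For end-to-end (E2E) deadlines, Singh and Kumar [6] found optimal policies under average-power constraints, which decouple the packets from each other. When a link can carry only a bounded number of packets per time step, the available guarantees are competitive ratios [7] or near-optimality for large link capacities [6], [8]. We know of no formula for the optimal E2E loss over a cascade of unit-capacity erasure links.

In this work we obtain such a formula for Bernoulli arrivals, and use it to measure what in-order transmission gives away.

- **Finite cascades.** The least fraction of late packets over all offline forwarding schemes is $\Pr(T>N)/\Pr(D+T>N)$. The optimum for a stream is thus determined by the delay of a single packet.
- **Long cascades.** For non-degenerate parameters, we find the exact asymptotics of this optimum above, at and below the IV. In the first two regimes a causal scheme attains them, with the relays of [1] left unchanged.

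The proof of the formula counts one family of routes through the cascade in two ways. These routes are defined by a local condition, so their density is explicit. The optimal scheme uses all of them, and each route that it uses belongs to the family with a fixed probability, whatever happened before.

Sec. II describes the setup. Secs. III and IV treat finite and long cascades, respectively, and Sec. V gives a numerical example. Sec. VI covers coding and deterministic arrivals, and Sec. VII concludes with a discussion.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$, and set $0^0=1$. For a vector $\boldsymbol\xi$, $|\boldsymbol\xi|$ is the sum of its entries. Logarithms are natural. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $a_r\sim b_r$ if $a_r/b_r\to1$.

## II. Communication Setup

*Source stream.* At each time $t\in\mathbb N$, a packet arrives at node 1 with probability $\lambda\in(0,1]$, independently across time. We denote by $D$ an interarrival time, so that $\Pr(D=k)=\lambda(1-\lambda)^{k-1}$ for $k\ge1$.

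*Cascade of erasure links.* Link $i\in[r]$ leads from node $i$ to node $i+1$ and carries at most one packet per time step. In each step, used or not, it erases with probability $p_i\in(0,1)$. All erasures and arrivals are independent. A packet that reaches a node at time $t$ may be sent onward from step $t+1$. A packet that arrives at node 1 at time $t$ is *on time* if it reaches node $r+1$ by time $t+N$, where $N\ge r$. Otherwise it is *late*.

*Schemes.* A *forwarding scheme* chooses which of the packets held by each node, if any, is sent in each step. It may drop and reorder packets. An *offline* scheme knows all arrival times and erasures in advance. In a *causal* scheme, a node uses only its past receptions, its acknowledgments and private randomness.

*Arrive-failure probability.* For a given scheme, let
$$P_e=\limsup_{n\to\infty}\frac{\mathbb E[\text{number of late packets among those arriving in }[n]]}{\lambda n}.$$
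Dropped packets count as late. Let $P_e^*$ be the infimum of $P_e$ over offline forwarding schemes. It is a lower bound for causal forwarding schemes as well.

*Reference delays.* For $0\le v<1-\max_i p_i$, let $W_v$ be a sum of $r$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-p_i/(1-v)$. Then $T=W_0$ is the delay of a lone packet. When $\lambda<1-\max_ip_i$, the steady-state delay of in-order transmission is $W_\lambda$ [1, Th. IV.2].

*Goal.* We wish to compute $P_e^*$ and to approach it causally.

## III. Finite Cascades

Put $L=N-r$ and $p_0=1-\lambda$. On link $i$, we call time step $t+i$ *shifted time* $t$. Let $\mathcal O_0$ be the set of arrival times, and let $\mathcal O_i$ be the set of shifted times at which link $i$ does not erase. We extend these sets to all of $\mathbb Z$, so that the events $\{t\in\mathcal O_i\}$ are independent and have probabilities $1-p_i$.

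For $\mathbf x=(x_0,\dots,x_r)\in\mathbb Z^{r+1}$ we use the cyclic convention
$$x_{-1}=x_r-L .$$
Call $\mathbf x$ a *route* if $x_{i-1}\le x_i$ for $i=0,\dots,r$. The inequality for $i=0$ is the deadline. The *gaps* $g_i(\mathbf x)=x_i-x_{i-1}$ of a route are nonnegative and sum to $L$. A route is *open* if $x_i\in\mathcal O_i$ for all $i$. We write $\mathbf x\prec\mathbf y$ if $x_i<y_i$ for all $i$.

The coordinatewise minimum of two open routes is an open route. Almost surely, $\bigcap_i\mathcal O_i$ is unbounded above. Hence every route $\mathbf x$ has a coordinatewise least open route $\succ\mathbf x$, which we denote by $\operatorname{next}(\mathbf x)$. Define the *greedy routes* and their count by
$$\mathbf X^0=\mathbf 0,\qquad \mathbf X^{k+1}=\operatorname{next}(\mathbf X^k),\qquad K(n)=\#\{k\ge1:X^k_0\le n\}.$$

### A. The Optimal Arrive-Failure Probability

**Scheme (offline admission).** The transmitter admits an arriving packet if and only if, sent behind the packets admitted before it, it will be on time. All nodes forward the admitted packets in order.

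This scheme needs the erasures of the next $N$ time steps only.

**Theorem III.1.** *For all $r\ge1$, $N\ge r$, $\lambda\in(0,1]$ and $p_1,\dots,p_r\in(0,1)$,*
$$P_e^*=\frac{\Pr(T>N)}{\Pr(D+T>N)},\tag{1}$$
*where $D$ and $T$ are independent. Offline admission attains this value.*

*Proof.* Let $Z=D+T-(r+1)$. This is a sum of $r+1$ independent geometric variables on $\{0,1,\dots\}$, so
$$\Pr(Z=j)=\sum_{\boldsymbol\xi\ge0:\,|\boldsymbol\xi|=j}\omega(\boldsymbol\xi),\qquad \omega(\boldsymbol\xi)=\prod_{i=0}^r(1-p_i)p_i^{\xi_i}.$$

**Step 1: The greedy routes are optimal.** Suppose that a scheme delivers on time $m$ packets that arrived in $[n]$. The arrival time of each, together with the shifted times at which it first crosses the links, forms an open route. No two of these routes agree in any coordinate.

Sort each coordinate separately. Order statistics preserve the inequalities $x_{i-1}\le x_i$, so we obtain open routes $\mathbf 0\prec\mathbf y^1\prec\dots\prec\mathbf y^m$. By induction $\mathbf X^k\le\mathbf y^k$, and hence $m\le K(n)$.

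Now consider offline admission, and let $\mathbf x$ be the route of the last admitted packet (initially $\mathbf 0$). If the packet arriving at time $y_0>x_0$ is admitted next, it crosses link $i$ at
$$y_i=\min\{t\in\mathcal O_i:\ t\ge\max(x_i+1,\,y_{i-1})\}\tag{2}$$
for $i\in[r]$. If it is on time, then $\mathbf y\ge\operatorname{next}(\mathbf x)$. For $y_0=\operatorname{next}(\mathbf x)_0$, induction on $i$ gives $\mathbf y\le\operatorname{next}(\mathbf x)$, so that packet is on time. The scheme therefore follows the greedy routes and delivers $K(n)$ packets. It remains to find $\lim K(n)/n$.

**Step 2: Every tight route is greedy.** Call an open route $\mathbf y$ *tight* if
$$\mathcal O_i\cap[y_{i-1},y_i)=\emptyset\qquad\text{for } i=0,\dots,r.$$
Let $\mathbf y$ be tight with $y_0\ge1$. Take the largest $k$ with $\mathbf X^k\prec\mathbf y$, and put $\mathbf z=\mathbf X^{k+1}$. Then $\mathbf z\le\mathbf y$, with equality in at least one coordinate. If $z_{i-1}=y_{i-1}$, then $z_i\in\mathcal O_i\cap[y_{i-1},y_i]=\{y_i\}$. Equality thus propagates around the cycle, and $\mathbf z=\mathbf y$.

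A fixed route with gaps $\mathbf g$ is tight with probability $\omega(\mathbf g)$. The number of tight routes with $y_0=t$ therefore has mean $\Pr(Z=L)$. As a sequence in $t$, this number is bounded, stationary and finitely dependent. Hence, almost surely,
$$\#\{k\in[K(n)]:\mathbf X^k\text{ is tight}\}=n\Pr(Z=L)+o(n).\tag{3}$$

**Step 3: Each greedy route after the first is tight with probability $\Pr(Z\ge L)$, whatever the past.** Fix a route $\mathbf x$. For a route $\mathbf y\succ\mathbf x$, define
$$\xi_i=y_i-\max(x_i+1,\,y_{i-1})\ge0,\qquad i=0,\dots,r.\tag{4}$$
Then $|\boldsymbol\xi|=L-\sum_i(x_i+1-y_{i-1})^+$. Say that $\mathbf y$ *overlaps* $\mathbf x$ if $y_{i-1}\le x_i$ for some $i$, or equivalently if $|\boldsymbol\xi|<L$.

Let $F(\mathbf x,\mathbf y)$ be the event that (2) holds for all $i=0,\dots,r$. It has probability $\omega(\boldsymbol\xi)$ and depends only on the sets $\mathcal O_i\cap(x_i,\infty)$. We need four facts.

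(a) *If $\operatorname{next}(\mathbf x)=\mathbf y$, then $F(\mathbf x,\mathbf y)$ holds.* Otherwise some $y_i$ could be lowered to the right-hand side of (2), which would give a smaller open route $\succ\mathbf x$.

(b) *If $\mathbf y$ overlaps $\mathbf x$ and $F(\mathbf x,\mathbf y)$ holds, then $\operatorname{next}(\mathbf x)=\mathbf y$.* Let $\mathbf z=\operatorname{next}(\mathbf x)\le\mathbf y$, and choose $j$ with $y_{j-1}\le x_j$. Then $y_j$ is the first element of $\mathcal O_j$ above $x_j$, so $z_j=y_j$. Whenever $z_{i-1}=y_{i-1}$, (2) forces $z_i\ge y_i$. Again equality propagates around the cycle.

(c) *If $\mathbf x$ is open, then $\mathbf y=\operatorname{next}(\mathbf x)$ is tight if and only if it does not overlap $\mathbf x$.* An overlap at $i$ puts $x_i$ in $\mathcal O_i\cap[y_{i-1},y_i)$. Without overlap, every maximum in (2) equals $y_{i-1}$, and (a) gives tightness.

(d) *The map $\mathbf y\mapsto\boldsymbol\xi$ is a bijection from the routes $\mathbf y\succ\mathbf x$ that overlap $\mathbf x$ onto $\{\boldsymbol\xi\ge0:|\boldsymbol\xi|<L\}$.* Given such a $\boldsymbol\xi$, start from a trial value $y_{-1}=s$ and solve (4) for $y_0,\dots,y_r$ in turn. This gives
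$$y_r-L=\max(a,\ s+|\boldsymbol\xi|-L),\qquad a=\max_j\,(x_j+1+\xi_j+\dots+\xi_r)-L.$$
Since $|\boldsymbol\xi|<L$, the closing condition $y_r-L=s$ has the unique solution $s=a$. The resulting $\mathbf y$ is a route $\succ\mathbf x$, and it overlaps $\mathbf x$ because $|\boldsymbol\xi|<L$.

Now let $k\ge1$. Condition on the values of $\mathbf X^1,\dots,\mathbf X^k$, with $\mathbf X^k=\mathbf x$, and on which of them are tight. This event is determined by the sets $\mathcal O_i\cap(-\infty,x_i]$, because checking that a route is least involves only routes below it. It is therefore independent of the events $F(\mathbf x,\mathbf y)$.

By (a)–(c), $\mathbf X^{k+1}$ fails to be tight exactly when $F(\mathbf x,\mathbf y)$ holds for some overlapping $\mathbf y$. These events are disjoint by (b). By (d), their total probability is
$$\sum_{|\boldsymbol\xi|<L}\omega(\boldsymbol\xi)=\Pr(Z<L),$$
which does not depend on $\mathbf x$. So the tightness indicators of $\mathbf X^2,\mathbf X^3,\dots$ are i.i.d. with mean $\Pr(Z\ge L)>0$.

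**Step 4: Comparing the two counts.** By Step 3, the left-hand side of (3) equals $K(n)\Pr(Z\ge L)+o(n)$. Since $K(n)\le n$, the convergence
$$\frac{K(n)}n\to\frac{\Pr(Z=L)}{\Pr(Z\ge L)}=\frac{\Pr(D+T=N+1)}{\Pr(D+T>N)}$$
holds almost surely and in mean. By Step 1, the limit is $\lambda(1-P_e^*)$. Finally, $\Pr(D=k+1)=\lambda\Pr(D>k)$ gives
$$\Pr(D+T=N+1)=\lambda\Pr(T\le N<D+T),$$
and (1) follows. ∎

Taking $\lambda=1$ gives the throughput of the cascade under a hard deadline.

**Corollary III.1.** *If a fresh packet is available at every time step, the largest rate of on-time packets over offline forwarding schemes is the hazard rate $\Pr(T=N)/\Pr(T\ge N)$ of the single-packet delay.*

*Remark III.1.* For $r=1$, (1) is the discrete-time counterpart of [3, Th. 1]. Relation (4) is a periodic queueing recursion, of the kind studied in work on the periodic Pitman transform [9], [10]. The reversal used in the next proof is in the spirit of the Burke properties proved there.

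### B. Delays of the Delivered Packets

The product form of in-order transmission survives optimal dropping.

**Theorem III.2.** *Under offline admission, the long-run fraction of delivered packets that spend $d_i\ge1$ steps at node $i$, for each $i\in[r]$, is almost surely proportional to*
$$(1-\lambda)^{N-|\mathbf d|}\prod_{i=1}^r p_i^{d_i},\qquad |\mathbf d|\le N.$$
*If $\lambda<1-\max_ip_i$, this is the steady-state law of the in-order waiting times, conditioned on the packet being on time.*

*Proof.* We have $d_i=g_i+1$ for $i\in[r]$, and $g_0=N-|\mathbf d|$. So we must show that the gap vectors of the greedy routes have frequencies proportional to $\omega$.

For a route $\mathbf x$ with gaps $\mathbf g$, let $\Gamma(\mathbf g,\mathbf g')$ be the sum of $\Pr(F(\mathbf x,\mathbf y))$ over the overlapping $\mathbf y$ with gaps $\mathbf g'$. Let $\mathbf f$ be a subsequential limit of the vectors
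$$\Big(\tfrac1n\,\#\{k\in[K(n)]:\mathbf g(\mathbf X^k)=\mathbf g\}\Big)_{\mathbf g}.$$
Tight routes contribute $\omega$ to $\mathbf f$, as in Step 2. The others contribute $\mathbf f\Gamma$, by Step 3 and the strong law for bounded martingale differences. Thus $\mathbf f=\omega+\mathbf f\Gamma$. The rows of $\Gamma$ sum to $\Pr(Z<L)<1$, so this equation has a unique solution. It suffices to prove that $\omega\Gamma=\Pr(Z<L)\,\omega$.

By translation invariance, we may compute $\omega\Gamma$ by fixing $\mathbf y$ and summing over $\mathbf x$. For a route $\mathbf x\prec\mathbf y$, let
$$\eta_i=\min(x_i,\,y_{i-1}-1)-x_{i-1}\ge0,\qquad i=0,\dots,r.$$
Then $g_i(\mathbf x)+\xi_i=g_i(\mathbf y)+\eta_i$. Hence $|\boldsymbol\eta|=|\boldsymbol\xi|$ and
$$\omega(\mathbf g(\mathbf x))\,\omega(\boldsymbol\xi)=\omega(\mathbf g(\mathbf y))\,\omega(\boldsymbol\eta).\tag{5}$$

Given $\boldsymbol\eta\ge0$ with $|\boldsymbol\eta|<L$, start from $x_r=s$ and solve for $x_{r-1},\dots,x_{-1}$. This gives $x_{-1}+L=\min(a',\,s+L-|\boldsymbol\eta|)$, where $a'$ does not depend on $s$. The closing condition $x_{-1}+L=s$ has the unique solution $s=a'$. So $\mathbf x\mapsto\boldsymbol\eta$ is a bijection from the routes $\mathbf x\prec\mathbf y$ that $\mathbf y$ overlaps onto $\{\boldsymbol\eta\ge0:|\boldsymbol\eta|<L\}$. Summing (5) completes the proof. ∎

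## IV. Long Cascades

The mean and variance of $W_v$ are
$$\mu(v)=\sum_{i=1}^r\frac{1-v}{1-v-p_i},\qquad \sigma^2(v)=(1-v)\mu'(v).$$
Fix $\lambda\in(0,1)$ and let $r\to\infty$, with $N$ and the $p_i$ depending on $r$. Throughout this section we make the following non-degeneracy assumption.

**(A)** There are a constant $\delta>0$ and numbers $\nu_r\to\nu$ such that $N=\mu(\nu_r)$, $\nu_r\ge\delta$, and $\delta\le p_i\le1-\nu_r-\delta$ for all $i\in[r]$.

Thus $\nu_r$ is the arrival rate at which the mean in-order delay equals $N$. For homogeneous links with $r/N\to\alpha\in(0,1-p)$, assumption (A) holds for large $r$ with $\nu=1-p/(1-\alpha)$. The cases $\nu<\lambda$, $\nu=\lambda$ and $\nu>\lambda$ then mean that $\alpha$ is above, at and below the IV. The first case includes overloaded cascades.

### A. The Offline Optimum

**Theorem IV.1.** *Assume (A).*

1. *If $\nu<\lambda$, then $P_e^*\to1-\nu/\lambda$.*
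2. *If $\nu=\lambda$ and $(N-\mu(\lambda))/\sigma(\lambda)\to\zeta\in\mathbb R$, then*
$$P_e^*\sim\frac{1-\lambda}{\lambda\,\sigma(\lambda)}\cdot\frac{\phi(\zeta)}{\Phi(\zeta)},\tag{6}$$
*whereas in-order transmission has $\Pr(W_\lambda>N)\to1-\Phi(\zeta)$.*
3. *If $\nu>\lambda$, then $P_e^*\sim(1-\lambda/\nu)\Pr(W_\lambda>N)$.*

*Proof.* Let $f_v(n)=\Pr(W_v=n)$. As a function of $n$, it is proportional to $(1-v)^{-n}\Pr(T=n)$. So for every $v$ for which $W_v$ is defined, (1) gives
$$\frac{P_e^*}{1-P_e^*}=\frac{\Pr(T>N)}{\Pr(T\le N<D+T)}=\frac{\sum_{j\ge1}(1-v)^jf_v(N+j)}{\sum_{j\ge0}\big(\frac{1-\lambda}{1-v}\big)^jf_v(N-j)}.\tag{7}$$

For independent geometric summands whose parameters stay in a compact subset of $(0,1)$, the local limit theorem [11, Ch. VII] gives
$$\sup_n\Big|\sigma(v)f_v(n)-\phi\Big(\frac{n-\mu(v)}{\sigma(v)}\Big)\Big|\to0.$$
In particular, the ratios $f_{\nu_r}(N+j)/f_{\nu_r}(N)$ are uniformly bounded and tend to $1$ for each fixed $j$. The limits of series below follow by dominated convergence.

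In case 1, take $v=\nu_r$. Then (7) tends to $\frac{1-\nu}{\nu}\big/\frac{1-\nu}{\lambda-\nu}=\frac{\lambda-\nu}{\nu}$.

In case 2, take $v=\lambda$. The denominator is $\Pr(W_\lambda\le N)\to\Phi(\zeta)$. The numerator is asymptotic to $\frac{1-\lambda}{\lambda}\,\phi(\zeta)/\sigma(\lambda)$.

In case 3, take $v=\lambda$ again. The denominator tends to $1$ by Chebyshev's inequality. The numerator, divided by $\Pr(W_\lambda>N)$, equals
$$\frac{\sum_{j\ge1}(1-\nu_r)^jf_{\nu_r}(N+j)}{\sum_{j\ge1}\big(\frac{1-\nu_r}{1-\lambda}\big)^jf_{\nu_r}(N+j)}\to\frac{1-\nu}{\nu}\Big/\frac{1-\nu}{\nu-\lambda}=1-\frac\lambda\nu .\qquad∎$$

**Corollary IV.1.** *For homogeneous links with $\lambda<1-p$ and $N=\lceil r/\vec V\rceil$, the in-order arrive-failure probability tends to $1/2$, while*
$$P_e^*\sim\frac{1-\lambda-p}{\lambda}\sqrt{\frac{2(1-\lambda)}{\pi p\,r}} .$$

### B. A Causal Scheme

We now replace foresight by a moving-window policer, a device familiar from traffic control [12]. Let $\kappa$ be a large constant that depends only on $\delta$, and set
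$$\theta=\Big(\frac{\log r}{r}\Big)^{1/3},\qquad w=\lceil\nu_r\mu'(\nu_r)\rceil,\qquad c=\lfloor(\nu_r-\kappa\theta^2)w\rfloor,\qquad u=\frac cw .\tag{8}$$
By (A), $\delta^2r\le w=O(r)$. Let $\pi$ be the law of $w$ i.i.d. Bernoulli($\lambda$) bits, conditioned on their sum being at most $c$.

**Scheme (window admission).** The transmitter admits an arriving packet if and only if it admitted fewer than $c$ packets in the preceding $w-1$ time steps. It starts from a fictitious admission history drawn from $\pi$. All nodes forward the admitted packets in order.

**Theorem IV.2.** *In cases 1 and 2 of Theorem IV.1, window admission achieves $P_e\sim P_e^*$.*

The proof uses two lemmas. For $s\le t$, define the *cut value*
$$C(s,t)=\min_{s=s_0\le s_1\le\dots\le s_r=t}\ \sum_{i=1}^r\big|\mathcal O_i\cap(s_{i-1},s_i]\big| .$$
Define also
$$\Lambda(\beta)=\log(1+e^\beta),\qquad z_i(\beta)=\frac{e^\beta p_i}{1-p_i},\qquad \Psi_n(\beta)=n\Lambda(\beta)+\sum_{i=1}^r\log(1-z_i(\beta)).$$
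Part (a) below is the usual min-plus description of a tandem. Part (b) adapts the change of measure behind an identity of Rains [13], as used by Emrah, Janjigian and Seppäläinen [14].

**Lemma IV.1.**

*(a) Let $Y_0(t)$ packets be admitted by time $t$ and forwarded in order. The packet admitted at time $t$ is on time if and only if $Y_0(t)-Y_0(s)\le C(s,t+L)$ for all $0\le s<t$.*

*(b) If $\theta>0$ and $z_i(\beta+\theta)<1$ for all $i$, then*
$$\log\mathbb E\,e^{-\theta C(s,s+n)}\le\Psi_n(\beta)-\Psi_n(\beta+\theta).$$

*Proof.* (a) Let $Y_i(t)$ count the packets that have crossed link $i$ by shifted time $t$. Then
$$Y_i(t)=\min\{Y_{i-1}(t),\,Y_i(t-1)+\mathbb 1[t\in\mathcal O_i]\},\qquad Y_i(0)=0.$$
Unrolling gives $Y_r(t)=\min_{0\le s\le t}\{Y_0(s)+C(s,t)\}$. The packet is on time if and only if $Y_r(t+L)\ge Y_0(t)$, which is the stated condition.

(b) Take $s=0$. Start the nodes with independent queues, where $\Pr(Q_i(0)=k)=(1-z_i(\beta))z_i(\beta)^k$, and feed in Bernoulli arrivals of rate $\Lambda'(\beta+\theta)$. Along any cut,
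$$Y_i(s_i)\le Q_i(0)+Y_{i-1}(s_{i-1})+|\mathcal O_i\cap(s_{i-1},s_i]|.$$
Summing over $i$ and using conservation of packets, we get
$$C(0,n)\ge Y_r(n)-\sum_iQ_i(0)=Y_0(n)-\sum_iQ_i(n).$$
Hence $\mathbb E\,e^{-\theta C(0,n)}\le\mathbb E\big[e^{-\theta Y_0(n)}\prod_ie^{\theta Q_i(n)}\big]$.

The weight $e^{-\theta Y_0(n)}$ changes the arrival rate to $\Lambda'(\beta)$ and contributes the factor $e^{n(\Lambda(\beta)-\Lambda(\beta+\theta))}$. At this rate the initial product law is stationary [15]. Indeed, in one step at one node, the departure indicator and the new queue length are independent, and have the laws of the arrival indicator and the old queue length. The remaining expectation is therefore $\prod_i\frac{1-z_i(\beta)}{1-z_i(\beta+\theta)}$. ∎

**Lemma IV.2.** *Assume (A) and (8), and define $\beta$ by $\Lambda'(\beta)=u$. Let the admissions be independent of the erasures, and let $J_\ell$ be the number of admissions in $(t-\ell,t]$. Suppose that for all $\ell\in[t]$,*
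$$\log\mathbb E\,e^{\theta J_\ell}\le2+\begin{cases}\theta c+(w-\ell)\,[\Lambda(\beta-\theta)-\Lambda(\beta)],&\ell<w,\\[2pt] k\theta c+j\,[\Lambda(\beta+\theta)-\Lambda(\beta)],&\ell=kw+j,\ k\ge1,\ 0\le j<w.\end{cases}\tag{9}$$
*Then, under in-order forwarding, the probability that a packet is admitted at time $t$ and is late is $O(r^{-2})$, uniformly in $t$.*

*Proof.* By Lemma IV.1(a) and Markov's inequality, the probability is at most
$$\sum_{\ell=1}^t\mathbb E\,e^{\theta J_\ell}\ \mathbb E\,e^{-\theta C(t-\ell,\,t+L)}.$$
Apply Lemma IV.1(b) at $\beta-\theta$ when $\ell<w$, and at $\beta$ otherwise. By (A), this is allowed for large $r$. Combined with (9), it bounds the logarithm of the $\ell$-th term by
$$2-\int_{\beta-\theta}^{\beta}(\Psi'_{w+L}-c)$$
in the first case, and by
$$2-\int_{\beta}^{\beta+\theta}(\Psi'_{w+L}-c)-(k-1)\,w\,[\Lambda(\beta+\theta)-\Lambda(\beta)-\theta u]$$
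in the second.

Differentiation gives $\Psi'_{w+L}(b)=h(\Lambda'(b))$, where $h(v)=v\,(w+N-\mu(v))$. We have $h(\nu_r)=\nu_rw$ and, by the choice of $w$, $h'(\nu_r)\in[0,1)$. Also, $h''=O(r)$ near $\nu_r$. For $|b-\beta|\le\theta$ and large $r$, we have $|\Lambda'(b)-\nu_r|\le\theta$. Taylor's theorem then gives
$$\Psi'_{w+L}(b)-c\ \ge\ \kappa\theta^2w-\kappa_0r\theta^2,$$
where $\kappa_0$ depends only on $\delta$.

Choose $\kappa\ge(\kappa_0+3)/\delta^2$. Both integrals are then at least $3r\theta^3=3\log r$. The coefficient of $k-1$ is of order $r\theta^2$, so it exceeds $1$ for large $r$. The sum is therefore $O(wr^{-3})=O(r^{-2})$. ∎

*Proof of Theorem IV.2.* Under $\pi$, one bit given the other $w-1$ is Bernoulli($\lambda$) if their sum is less than $c$, and is $0$ otherwise. This is also the rule by which the scheme generates its next admission indicator. As $\pi$ is exchangeable, every $w$ consecutive indicators have law $\pi$.

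We first verify (9). Given their number, the admissions in a window form a uniform subset of it. They can therefore be enlarged to a uniform subset of size $c$. The number $H_j$ of points of this subset among $j$ given positions is hypergeometric. By Hoeffding's comparison with sampling with replacement [16, Th. 4],
$$\log\mathbb E\,e^{\pm\theta H_j}\le j\,[\Lambda(\beta\pm\theta)-\Lambda(\beta)].$$
Moreover, $J_\ell\le c-H_{w-\ell}$ for $\ell<w$, and $J_{kw+j}\le kc+H_j$. So (9) holds. With $S$ binomial with parameters $w$ and $\lambda$, Lemma IV.2 yields
$$P_e=\frac{\mathbb E[\lambda w-S\mid S\le c]}{\lambda w}+O(r^{-2}).\tag{10}$$

In case 1, $c/w\to\nu<\lambda$. The ratio
$$\frac{\Pr(S=k-1)}{\Pr(S=k)}=\frac{k(1-\lambda)}{(w-k+1)\lambda}$$
is then bounded by a constant less than $1$ for all $k\le c$. Hence $\mathbb E[S\mid S\le c]=c-O(1)$, and $P_e\to1-\nu/\lambda$.

In case 2, write $\sigma=\sigma(\lambda)$. Then $w\sim\lambda\mu'(\lambda)=\lambda\sigma^2/(1-\lambda)$, so the standard deviation of $S$ is asymptotic to $\lambda\sigma$. By the mean value theorem,
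$$c-\lambda w=(\nu_r-\lambda)w+o(\sqrt r)=\lambda\,(N-\mu(\lambda))+o(\sqrt r)=\lambda\sigma\,(\zeta+o(1)).$$
The central limit theorem and uniform integrability give $\mathbb E[\lambda w-S\mid S\le c]\sim\lambda\sigma\,\phi(\zeta)/\Phi(\zeta)$. Substituting in (10) gives the right-hand side of (6). ∎

## V. Numerical Results

Take $\lambda=0.5$ and $p=0.01$, as in [1, Sec. V], so that $\vec V=0.98$. The table compares in-order transmission with the offline optimum, evaluated from (7), exactly at the IV.

| $r$ | $N$ | In-order, $\Pr(W_\lambda>N)$ | Offline optimum, $P_e^*$ |
|---|---|---|---|
| 98 | 100 | 0.32 | 0.15 |
| 980 | 1000 | 0.44 | 0.12 |
| 9800 | 10000 | 0.48 | 0.05 |

## VI. Extensions and Related Settings

### A. Coding at the Nodes

Let the packet contents be independent and uniform on a set of size $M\ge2$, and independent of the arrivals and erasures. Let each link carry one symbol per step from an alphabet of size $M'\ge M$, which accounts for headers and idling. A node may send any function of what it has received, of all arrival times and erasures, and of common randomness. A packet now counts as late if the receiver's guess of its content at its deadline is wrong.

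**Theorem VI.1.** *In the setting of Theorem III.1, every such scheme satisfies*
$$P_e\ge1-\frac{(1-P_e^*)\log M'+\log2}{\log M}.$$
*For fixed $r$ and $N$, the bound tends to $P_e^*$ as $M\to\infty$ with $\log M'/\log M\to1$.*

*Proof.* Condition on the arrival times, the erasures and the common randomness. If a packet arrives at time $t$, let $U_t$ be its content, let $\hat U_t$ be the guess, and put $a_t=I(U_t;\hat U_t)/\log M'\in[0,1]$. Otherwise put $a_t=0$.

We use a cut-set argument. Fix $0\le s<t$ and a cut $s_0,\dots,s_r$ that attains $C(s,t+L)$. Consider the contents that arrived by time $s$, together with the $C(s,t+L)$ symbols delivered over the links $i$ at shifted times in $(s_{i-1},s_i]$. By induction on $i$, these determine everything delivered over link $i$ by shifted time $s_i$. They therefore determine all guesses for packets that arrived by time $t$. Since the contents are independent,
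$$\sum_{s<j\le t}a_j\le C(s,t+L).$$

Now let $Y_0(t)=\lfloor\sum_{j\le t}a_j\rfloor$. It increases only at arrival times, by at most one. Since cut values are integers, $Y_0(t)-Y_0(s)\le C(s,t+L)$. By Lemma IV.1(a), $Y_0$ counts a substream that in-order forwarding delivers entirely on time. Step 1 of the proof of Theorem III.1 then gives $\sum_{t\le n}a_t\le K(n)+1$.

By Fano's inequality, $\Pr(\hat U_t=U_t)\log M\le a_t\log M'+\log2$. Sum over the arrivals in $[n]$, take expectations, and use $\mathbb E K(n)/n\to\lambda(1-P_e^*)$. ∎

### B. Deterministic Interarrival Times

A periodic stream has the same IV as a Bernoulli stream of the same rate [1, Sec. IV-B]. Its optimal loss at the IV, however, has a different order.

**Theorem VI.2.** *Let the links be homogeneous, let the interarrival times equal $1/\lambda\in\mathbb N$ with $\lambda<1-p$, and let $N=\lceil r/\vec V\rceil$. As $r\to\infty$, every offline forwarding scheme has $P_e=\Omega(r^{-2/3})$, and a causal scheme achieves $P_e=O\big((\log r/r)^{2/3}\big)$.*

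*Proof.* Assumption (A) holds with $\nu_r=\lambda+O(1/r)$. So in (8) we have $0<\lambda-u=O(\theta^2)$ for large $r$. Admit the $k$-th packet if and only if $\lfloor ku/\lambda\rfloor>\lfloor(k-1)u/\lambda\rfloor$. Then $J_\ell\le u\ell+2$. By convexity of $\Lambda$, both expressions in the braces of (9) are at least $\theta u\ell$, so (9) holds. Lemma IV.2 gives $P_e\le1-u/\lambda+O(r^{-2})=O(\theta^2)$.

For the lower bound, let $G$ be the time that in-order forwarding needs to carry $m=\lfloor\gamma r\rfloor$ packets, all present at the start, across an empty cascade. By Johansson's theorem [17, Th. 1.2], for fixed $\gamma>0$,
$$r^{-1/3}\Big(G-r\,\frac{1+\gamma+2\sqrt{p\gamma}}{1-p}\Big)$$
converges in law to a positive multiple of a Tracy–Widom variable, which is unbounded above. (For $\gamma<1$, exchange the roles of packets and links.) Choose $\gamma=\lambda^2p/(1-\lambda-p)^2$. Direct substitution gives
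$$\frac{1+\gamma+2\sqrt{p\gamma}}{1-p}=\frac\gamma\lambda+\frac1{\vec V}.$$

Split the stream into blocks of $m+\lceil r^{1/3}\rceil$ packets. The time from the first arrival of a block to its last deadline is $r(\gamma/\lambda+1/\vec V)+O(r^{1/3})$. Suppose that $m$ packets of the block are on time. By the sorting argument of Step 1, the variable $G$, started at the first arrival of the block, is then at most this time.

That event fails with probability bounded away from zero. So each block of $O(r)$ packets has $\Omega(r^{1/3})$ late packets in expectation. ∎

## VII. Discussion

### A. A Long Cascade as a Loss System

Window admission is a discrete-time loss system with $c$ circuits, each held for $w$ steps. The factor $\phi/\Phi$ in (6) is the one that appears in the asymptotics of Erlang's loss formula [18]. Theorem IV.2 thus says that, near the IV, a long cascade with a deadline loses packets as a telephone trunk loses calls. The holding time $w\sim\lambda\mu'(\lambda)$ is set by the sensitivity of the delay to the load, and in general differs from the delay itself.

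### B. The Price of Causality

Formula (1) is exact for offline schemes and is a lower bound for causal ones. We have not determined the causal optimum for a fixed $r$. Below the IV, Theorem IV.1 places it asymptotically between $1-\lambda/\nu$ and $1$ times the in-order value. Finding that constant, and closing the logarithmic gap in Theorem VI.2, remain open.
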